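\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On the Instability of Threshold Routing under Learning in a Service System with Highest-Bidder-First and FIFO Services}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A highest-bidder-first (HBF) server and an equally fast FIFO server with a posted price can be in an equilibrium in which the customers of intermediate delay sensitivity use the FIFO server. We ask whether this equilibrium survives when customers respond optimally to exponentially smoothed past waiting times. Suppose that the sensitivities have a positive $C^1$ density on a compact interval and that the overall utilization lies in $[3/4,1)$. We prove that the equilibrium is then unstable at every sufficiently high price. If the sensitivities are also bounded away from zero, learning has periodic orbits at arbitrarily high prices. The instability persists under small uniform taste shocks, which make the customers' choices unique. The proofs reduce a family of learning paths to a scalar renewal equation. We determine exactly the loads and market shares at which this equation is stable for all such densities.
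\end{abstract}

\section{Introduction}

Two workshops build the same product to order. One sells the places in its schedule to the highest bidders. The other quotes a single price and works through its orders in sequence. A buyer knows her own cost of waiting, but she is unlikely to know enough about the other buyers to compute an equilibrium. She can, however, look up how long recent orders took, at the posted price and at each bid, and take the option that looks cheapest. Today's choices then enter tomorrow's statistics. If such a market starts close to its equilibrium, will it stay there?

Formally, a Poisson stream of customers with different costs per unit delay is served by two servers of equal speed. The first uses the non-preemptive highest-bidder-first (HBF) discipline of Kleinrock \cite{Kleinrock}, whose equilibrium bids were found in \cite{Lui,GH}. The second is a FIFO server with admission price $c$. Customers do not see the queues and cannot balk. They act on forecasts, which are exponentially weighted averages of past mean waiting times. Up to a change of clock, this is fictitious play \cite{Brown} in continuous time.

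The static system was studied with a free FIFO server in \cite{BAM}. For a positive price, Bodas and Manjunath \cite{BM} found an equilibrium with two thresholds. A middle class uses the FIFO server, while the least and the most sensitive customers bid. Gao, Iyer and Topaloglu \cite{GIT} obtained this structure for two competing firms and used it to study their prices. As far as we know, its stability under learning has not been examined.

The closest dynamic work on queues is that of Rump and Stidham \cite{RS}. They found chaos when customers use adaptive forecasts to decide whether to join a single facility. Their state is one number, and the oscillation comes from overshooting in discrete time. Stability with two priority classes is studied in \cite{CWX}. For learning in auctions of one item, see \cite{Bichler}, and see \cite{Heymann} for a periodic orbit with finitely many bids. Friedman and Ostrov \cite{FO} describe gradient adjustment in a game of rank by a first order partial differential equation, an idea related to our Lemma~\ref{lem:bids}.

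We show that the two servers together can produce oscillations even when learning is continuous. The cause is a lag. When the FIFO server loses traffic, the low bidders are delayed and raise their bids. This rise climbs the ladder of bids, and it takes time to reach the level $c$ at which customers switch servers. For sensitivities with a positive $C^1$ density on $[a,b]$, we prove the following.
\begin{itemize}
\item The equilibrium is unstable whenever an explicit Mellin transform has a zero in the right half plane (Theorem~\ref{thm:criterion}).
\item If the overall utilization is in $[3/4,1)$, this happens for \emph{every} such density at all sufficiently high prices. If also $a>0$, learning can cycle forever at arbitrarily high prices (Theorem~\ref{thm:main}). This is our main result.
\item Given the load and the market shares, some density produces such a zero if and only if an explicit ratio exceeds $2$ (Theorem~\ref{thm:ratio}).
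\item The instability does not rest on the indifference of the middle class between the servers. It survives small uniform taste shocks (Theorem~\ref{thm:taste}).
\end{itemize}

Section~\ref{sec:prelim} recalls the equilibrium and defines learning. Section~\ref{sec:paths} constructs learning paths, and Section~\ref{sec:main} contains the theorems and an example. We close with a discussion.

\section{Notation and Preliminaries}
\label{sec:prelim}

Both servers have rate $1$, and the arrival rate is $\lambda\in(0,2)$. The overall utilization is thus $\lambda/2$. Service times $S$ are i.i.d.\ with mean $1$ and finite variance. We measure waiting times in units of $E[S^2]/2$ and scale prices accordingly, so the service distribution plays no further role. A customer's own service time costs the same at both servers and is omitted.

A customer of type $\beta$ minimizes her payment plus $\beta$ times her mean wait. \emph{Throughout, the type profile $F$ has a positive density $f\in C^1[a,b]$, where $0\le a<b<\infty$.} Put $\Lambda(\beta)=\lambda(1-F(\beta))$ for all $\beta\ge0$. The flows to the HBF and FIFO servers are $\lambda_1$ and $\lambda_2$. When $\lambda_2=m$, the mean wait at the FIFO server, and that of a bid exceeded by a flow $u$, are
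\[
d(m)=\frac{m}{1-m},\qquad W(u,m)=\frac{\lambda-m}{(1-u)^2}.
\]
Equal bids are served in order of arrival. If a flow $u'>0$ makes the very same bid, $(1-u)^2$ is replaced by $(1-u)(1-u-u')$.

It is convenient to index equilibria by $m$. The solution of $W(h,m)=d(m)$ is
\[
h(m)=1-\sqrt{(\lambda-m)(1-m)/m},
\]
which increases with $m$. Let $\mathcal M$ be the set of $m\in(0,1)$ with $0<h(m)<\lambda-m<1$. It is a nonempty interval $(m_-,m_+)$, with $h(m_+)=\lambda-m_+$. If $\lambda\ge3/2$ then $m_-=\lambda-1$, and otherwise $h(m_-)=0$. For $m\in\mathcal M$, define thresholds $a<\beta_1(m)<\beta_2(m)<b$ by
\[
\Lambda(\beta_1(m))=m+h(m),\qquad \Lambda(\beta_2(m))=h(m).
\]
They are $C^2$ functions with negative derivatives. Also put
\begin{align}
\Delta(y,m)&=W(\Lambda(y)-m,m)-d(m),\qquad c(m)=\int_0^{\beta_1(m)}\Delta(y,m)\,dy,\nonumber\\
\kappa(y,m)&=-\partial_m\Delta(y,m)=\frac1{(1-m)^2}+\frac1{(1-u)^2}+\frac{2(\lambda-m)}{(1-u)^3},\qquad u=\Lambda(y)-m.\label{eq:kappa}
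\end{align}
Note that $\Delta(\beta_1(m),m)=0$. In this notation, Theorem 2 of \cite{BM} reads as follows.

\begin{theorem}[\cite{BM}]
Let $m\in\mathcal M$ and $c=c(m)$. Route the types in $(\beta_1(m),\beta_2(m))$ to the FIFO server. Let every other type $\beta$ bid $\int_0^\beta(w(y)-w(\beta))\,dy$, where $w(y)$ is the mean wait behind all HBF customers of type above $y$. This is a Wardrop equilibrium.
\end{theorem}

Since $c'(m)=-\int_0^{\beta_1(m)}\kappa\,dy<0$, the price determines $m$. We have $c(m)\to0$ as $m\uparrow m_+$. If $\lambda\ge3/2$, then $c(m)\to\infty$ as $m\downarrow\lambda-1$, because $F^{-2}$ is not integrable at $a$. In that case every $c>0$ has a two-threshold equilibrium.

We now define learning. Time $t$ counts ``days'' and is continuous. On each day the queues are in steady state. Let $W_1(x,t)$ be the mean wait of a bid $x\ge0$ on day $t$, and let $W_2(t)=d(\lambda_2(t))$. Customers see forecasts $\hat W_1(x,t)$ and $\hat W_2(t)$. A \emph{learning path} consists of forecasts, routings and bids with two properties.
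\begin{enumerate}
\item On each day, each type $\beta$ takes an option of least forecast cost. The costs are $c+\beta\hat W_2(t)$ and $x+\beta\hat W_1(x,t)$, $x\ge0$.
\item For each $x$, the forecasts are locally Lipschitz in $t$, and for almost every $t$
\begin{equation}\label{eq:learn}
\partial_t\hat W_1(x,t)=W_1(x,t)-\hat W_1(x,t),\qquad \hat W_2'(t)=W_2(t)-\hat W_2(t).
\end{equation}
\end{enumerate}
On the clock $e^t$, Eq.~\eqref{eq:learn} is a running average. Equilibria are the constant learning paths. We call an equilibrium \emph{unstable} if some learning path on an interval $(-\infty,T]$ has nonconstant forecasts that converge to the equilibrium ones, uniformly in $x$, as $t\to-\infty$. Arbitrarily small forecast errors can then grow to a fixed size.

We shall use the Paley--Wiener lemma in the following form \cite{Pruss}. Let $A$ be an integrable function on $(0,\infty)$ with values in the bounded operators on a Banach space, and let $\tilde A$ be its Laplace transform. If $I-\tilde A(s)$ is invertible whenever $\re s\ge0$, then $(I-\tilde A)^{-1}-I$ is also the transform of an integrable function. Below, $K$ denotes positive constants that may change from line to line.

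\section{Characterizing a Family of Learning Paths}
\label{sec:paths}

The state of the market includes a whole curve of forecasts. Our first lemma shows that, once the routing is given, the bidding part of the dynamics has an explicit solution. The formula for $\hat W_1$ is modeled on Hopf's formula for Hamilton--Jacobi equations \cite{Hopf}.

\begin{lemma}\label{lem:bids}
Let a routing be given for $t\le T$, and let $u(\beta,t)$ be the flow of types above $\beta$ to the HBF server. Suppose that $u$ is continuous, that $\lambda_1>0$, and that $\lambda_1,\lambda_2$ are bounded away from $1$. Put $w(\beta,t)=W(u(\beta,t),\lambda_2(t))$ and
\begin{gather*}
C(\beta,t)=\beta\int_0^\infty e^{-r}w(\beta e^{-r},t-r)\,dr,\\
\hat W_1(x,t)=\sup_{\beta>0}\frac{C(\beta,t)-x}{\beta},\qquad
\hat W_2(t)=\int_0^\infty e^{-r}d(\lambda_2(t-r))\,dr.
\end{gather*}
If each HBF customer makes her smallest bid of least forecast cost, then Eq.~\eqref{eq:learn} holds. Moreover, the forecast cost of the best bid minus that of the FIFO server is $\bar g(\cdot,t)$, the least concave majorant on $[0,\infty)$ of
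\begin{equation}\label{eq:g}
g(\beta,t)=-c+\beta\int_0^\infty e^{-r}\big[w(\beta e^{-r},t-r)-d(\lambda_2(t-r))\big]\,dr.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The equation for $\hat W_2$ is immediate. The function $U=C/\beta$ is nonincreasing in $\beta$ and extends continuously to $\beta\in[0,\infty]$. With the convention $0/0=0$, $\hat W_1(x,t)$ is the maximum of $U-x/\beta$ over $[0,\infty]$. It is continuous in $x\ge0$, and the set of maximizers is upper semicontinuous in $x$. Let $\beta^-\le\beta^+$ be the extreme maximizers at $(x,t)$. For $x=0$ we have $\beta^-=0$.

If $\beta'$ is a maximizer at $x'>0$, then $\hat W_1(x'',t)\ge\hat W_1(x',t)-(x''-x')/\beta'$ for all $x''$. So types above $\beta'$ bid at least $x'$, and types below $\beta'$ bid at most $x'$. Letting $x'$ approach $x$ from either side, we see that types above $\beta^+$ bid more than $x$, and types below $\beta^-$ bid less than $x$.

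For $v$ of either sign, the definition of $C$ gives
\[
e^{v}U(\beta e^{v},t+v)=U(\beta,t)+\int_0^v e^rw(\beta e^r,t+r)\,dr.
\]
Hence every maximizer $\beta$ at $(x,t)$ satisfies
\[
e^v\hat W_1(x,t+v)\ge\hat W_1(x,t)+\int_0^v e^rw(\beta e^r,t+r)\,dr,
\]
with equality at $v=0$. As $w$ is bounded, $\hat W_1(x,\cdot)$ is locally Lipschitz. Wherever it is differentiable, $\hat W_1+\partial_t\hat W_1=w(\beta,t)$ for \emph{every} maximizer $\beta$. At such a time $w(\beta^-,t)=w(\beta^+,t)$, so the HBF flow of types in $[\beta^-,\beta^+]$ is zero. Thus a flow $u(\beta^+,t)$ bids more than $x$, and no flow bids $x$. This gives $W_1(x,t)=w(\beta^+,t)$ and proves Eq.~\eqref{eq:learn}.

Finally, $x+\beta w_0$ majorizes $C(\cdot,t)$ exactly when $x\ge0$ and $w_0\ge\hat W_1(x,t)$. So $\min_x(x+\beta\hat W_1(x,t))$ is the least concave majorant of $C(\cdot,t)$. Now subtract $c+\beta\hat W_2(t)$.
\end{IEEEproof}

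\begin{remark}
If the routing is frozen from some day onward, these forecasts converge uniformly at rate $e^{-t}$. The oscillations found below therefore come from the interplay of bidding and routing. The lemma also quantifies the lag: a change at type $y$ reaches type $\beta>y$ after $\log(\beta/y)$ days.
\end{remark}

It remains to make the routing optimal. Fix $m^*\in\mathcal M$ and $c=c(m^*)$, and write $\beta_1^*=\beta_1(m^*)$. We look for paths on which the types between $\beta_1(\lambda_2(t))$ and $\beta_2(\lambda_2(t))$ use the FIFO server. For $m$ near $m^*$ and $r\ge0$, put
\[
Q(m,r)=\int_{m^*}^m\beta_1(v)\,\kappa(\beta_1(v)e^{-r},v)\,dv.
\]
As $\kappa>0$, we may use $z=Q(m,0)$ as a $C^1$ coordinate in place of $m$. Define
\[
N(z,r)=e^{-r}\partial_rQ(m,r)=\int_0^zn(\zeta,r)\,d\zeta,\qquad
n(z,r)=\frac{\beta_1(m)e^{-2r}\,|\kappa_y(\beta_1(m)e^{-r},m)|}{\kappa(\beta_1(m),m)}.
\]
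The function $e^{2r}n$ is Lipschitz in $(z,e^{-r})$ for $r<\log(\beta_1(m)/a)$, and it vanishes for larger $r$. This cutoff is infinite if $a=0$ and is Lipschitz in $z$ otherwise. Hence $0\le n\le Ke^{-2r}$, the total variation of $n(z,\cdot)$ is at most $K$, and for small $\delta$
\begin{equation}\label{eq:est}
\int_0^\infty e^{r}\sup_{|z|\le\delta}|n(z,r)-n(0,r)|\,dr\le K\delta.
\end{equation}
The paths that we seek come from the renewal equation
\begin{equation}\label{eq:renewal}
z(\xi)+\int_0^\infty N(z(\xi-r),r)\,dr=0.
\end{equation}

\begin{lemma}\label{lem:reduce}
There is a $\delta>0$ with the following property. Let $z$ be a continuous solution of Eq.~\eqref{eq:renewal} on $(-\infty,0]$ with $|z|\le\delta$, and let $m(\xi)$ be the flow with coordinate $z(\xi)$. Then $t(\xi)=\xi+\log\beta_1(m(\xi))$ is strictly increasing. On day $t(\xi)$, route the types in $(\beta_1(m(\xi)),\beta_2(m(\xi)))$ to the FIFO server and the others to the HBF server. With the forecasts and bids of Lemma~\ref{lem:bids}, this is a learning path for $t\le t(0)-1$. A solution on $\mathbb R$ with $|z|\le\delta$ gives a learning path on $\mathbb R$, which is periodic if $z$ is.
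\end{lemma}

\begin{IEEEproof}
Extend $n$ by zero to $r<0$. By Eq.~\eqref{eq:renewal},
\[
|z(\xi+v)-z(\xi)|\le\int_{-\delta}^{\delta}\int_{\mathbb R}|n(\zeta,r+v)-n(\zeta,r)|\,dr\,d\zeta\le K\delta|v|.
\]
For small $\delta$, the map $t(\xi)$ is therefore increasing and bi-Lipschitz. The FIFO flow is $\lambda_2(t(\xi))=m(\xi)$, and $t-\log\beta_i(\lambda_2(t))$ is strictly increasing for $i=1,2$.

Follow $g$ along the curve $\beta=e^{t-\xi}$. By Eq.~\eqref{eq:g}, it starts from $-c$ at $t=-\infty$ and has derivative $\beta[w(\beta,t)-d(\lambda_2(t))]$. This derivative is positive below the lower threshold, zero between the thresholds, and negative above them. The curve crosses each threshold at most once, and it crosses the lower one on day $t(\xi)$. So on this curve $g$ is at most
\[
P(\xi)=-c-\int_0^\infty\Delta(y(r),m(\xi-r))\,y'(r)\,dr,\qquad y(r)=\beta_1(m(\xi-r))e^{-r},
\]
with equality between the thresholds. Here we substituted $t=t(\xi-r)$.

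We claim that $P=0$. Define the $C^1$ function
\[
H(m,r)=\int_0^{\beta_1^*e^{-r}}\Delta(y,m^*)\,dy+e^{-r}\int_{m^*}^m\Delta(\beta_1(v)e^{-r},v)\,\beta_1'(v)\,dv.
\]
It satisfies $H(m,0)=c$ and $H(m,\infty)=0$. With $y=\beta_1(m)e^{-r}$, we have
\[
\frac{d}{dm}\big[y\Delta(y,m)\big]=e^{-r}\beta_1'(m)(\Delta+y\Delta_y)-y\kappa,
\]
and consequently
\[
H_m=e^{-r}\beta_1'(m)\Delta(y,m),\qquad H_r=-y\Delta(y,m)-e^{-r}Q(m,r).
\]
Thus $\frac{d}{dr}H(m(\xi-r),r)=\Delta\,y'(r)-e^{-r}Q$ almost everywhere. Integrating over $r$ gives
\[
e^{\xi}P(\xi)=-\int_{-\infty}^{\xi}e^{\xi'}Q(m(\xi'),\xi-\xi')\,d\xi'.
\]
This expression tends to $0$ as $\xi\to-\infty$. Its derivative is $-e^\xi$ times the left side of Eq.~\eqref{eq:renewal}. The claim follows.

The curves with $\xi\le0$ cover all points $(\beta,t)$ with $t\le t(0)-1$ and $\beta\ge\beta_1^*/2$. For $\beta<\beta_1^*/2$ we have directly
\[
g(\beta,t)\le-\int_{\beta_1^*/2}^{\beta_1^*}\Delta(y,m^*)\,dy+K\delta<0.
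\]
Hence $g\le0$ everywhere, and $g=0$ between the thresholds. The same is then true of $\bar g$, so the routing is optimal. For a solution on $\mathbb R$, the curves cover all points with $\beta>0$. If $z$ has period $\Pi$, then $t(\xi+\Pi)=t(\xi)+\Pi$, so the path has period $\Pi$.
\end{IEEEproof}

The linearization of Eq.~\eqref{eq:renewal} is governed by a Mellin transform. Write $\kappa(y)=\kappa(y,m^*)$ and, for $\re s>-1$,
\begin{equation}\label{eq:chi}
\chi(s)=\int_0^{\beta_1^*}\kappa(y)\,(y/\beta_1^*)^s\,dy.
\end{equation}
A change of variable and an integration by parts show that the characteristic function is
\begin{equation}\label{eq:psi}
\psi(s):=1+\int_0^\infty e^{-sr}n(0,r)\,dr
=1+\int_a^{\beta_1^*}\Big(\frac y{\beta_1^*}\Big)^{1+s}\frac{|\kappa'(y)|}{\kappa(\beta_1^*)}\,dy
=\frac{(1+s)\chi(s)}{\beta_1^*\kappa(\beta_1^*)}.
\end{equation}
So $\psi$ and $\chi$ have the same zeros in $\re s>-1$, and none of them is real. Also $\psi(s)\to1$ as $|s|\to\infty$ in this half plane.

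The next two lemmas turn zeros into solutions. They are versions of the standard unstable manifold and Hopf bifurcation arguments. We include proofs because our equations have little smoothness.

\begin{lemma}\label{lem:escape}
In a real Banach space, consider
\[
z(t)=\int_0^\infty\big[A(r)z(t-r)+B(z(t-r),r)\big]\,dr,
\]
where $A$ is integrable with values in the compact operators, and $B$ is measurable with $B(0,r)=0$. Suppose that, for small $\delta$, the Lipschitz constant of $B(\cdot,r)$ on the ball of radius $\delta$ has integral at most $K\delta$ over $r$. Suppose also that $I-\tilde A(s)$ has a nontrivial kernel for some $s$ with $\re s>0$. Then there are arbitrarily small continuous solutions on $(-\infty,0]$ that tend to $0$ at $-\infty$ and do not vanish identically on any half line.
\end{lemma}

\begin{IEEEproof}
We have $\tilde A(s)\to0$ as $|s|\to\infty$ in $\re s\ge0$. By the analytic Fredholm theorem, among the points where $I-\tilde A$ is not invertible there is one, $s_0$, with largest real part $\sigma>0$. Take a null vector $v$ there, scaled so that $z_0(t)=\re(e^{s_0t}v)$ is not identically zero and $\|z_0(t)\|\le e^{\sigma t}$.

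Consider continuous functions $y$ on $(-\infty,0]$ with norm $\|y\|_*=\sup_t e^{-2\sigma t}\|y(t)\|$. By the Paley--Wiener lemma for $e^{-2\sigma r}A(r)$, the map $y\mapsto y-A*y$ has a bounded inverse in this norm. Put $z=\delta z_0+y$ with $\|y\|_*\le\delta$. Then $\|z(t')\|\le2\delta e^{\sigma t}$ for $t'\le t$. So the term containing $B$ has norm at most $K\delta^2$ and Lipschitz constant at most $K\delta$ in $y$. For small $\delta$, the contraction principle gives a solution $z=\delta z_0+O(e^{2\sigma t})$. It does not vanish on a half line, because $e^{-\sigma t}z_0$ is periodic and not identically zero.
\end{IEEEproof}

\begin{lemma}\label{lem:cycle}
Let $m^*$, $F$ and a frequency $\omega>0$ depend on a parameter in a closed rectangle $D$. Suppose that $\omega$ and $N$ are jointly continuous in all their arguments, that $n(0,\cdot)$ varies continuously in $L^1$, and that the bounds on $n$, including Eq.~\eqref{eq:est}, hold uniformly. Suppose further that
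\begin{enumerate}
\item $\psi(ij\omega)\ne0$ on $D$ for all integers $j\ge2$;
\item on $\partial D$, $\psi(i\omega)$ does not vanish and has nonzero winding number.
\end{enumerate}
Then, at some parameter in $D$, there is a nonconstant periodic learning path for the price $c(m^*)$.
\end{lemma}

\begin{IEEEproof}
Put $z(\xi)=Z(\omega\xi)$, with $Z$ continuous and $2\pi$-periodic. Eq.~\eqref{eq:renewal} becomes $\mathcal LZ+\mathcal B(Z)=0$. Here $\mathcal L$ multiplies the $j$th Fourier coefficient by $\psi(ij\omega)$. By Eq.~\eqref{eq:est}, $\mathcal B$ has Lipschitz constant at most $K\delta$ on the ball of radius $2\delta$, and $\mathcal B(0)=0$.

Let $\mathcal Y$ be the subspace where the coefficients $j=\pm1$ vanish. The operator $\mathcal L-I$ is convolution with an integrable function. It is compact and depends continuously on the parameter. Since $\psi(0)>0$, condition 1 makes $\mathcal L$ injective on $\mathcal Y$. It is therefore invertible there, uniformly on $D$.

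Put $Z=\delta\cos+Y$ with $Y\in\mathcal Y$. By contraction, the $\mathcal Y$ component of the equation has a solution $Y=O(\delta^2)$ that is continuous in the parameter. What remains is the first Fourier coefficient. After division by $\delta/2$, it reads $\psi(i\omega)+O(\delta)=0$, with a continuous error term. By condition 2, this equation has a solution in $D$ for all small $\delta$. Now apply Lemma~\ref{lem:reduce}.
\end{IEEEproof}

We use this lemma only for compact families in which either $m^*$ varies, or $a>0$ and all types are raised to a varying power. The continuity assumptions then follow from the formula for $n$, and the $\delta$ of Lemma~\ref{lem:reduce} can be chosen uniformly.

\section{Characterizing the Instability}
\label{sec:main}

We begin with the criterion.

\begin{theorem}\label{thm:criterion}
Let $m^*\in\mathcal M$, and let $\chi$ be given by Eq.~\eqref{eq:chi}.
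\begin{enumerate}
\item If $\chi$ has a zero with $\re s>0$, the two-threshold equilibrium at price $c(m^*)$ is unstable.
\item If $\chi$ has no zero with $\re s\ge0$, then Eq.~\eqref{eq:renewal} is stable in the following sense. There are $K,\gamma>0$ such that, for all small $\delta$, every continuous $z$ that solves it for $\xi\ge0$ and has $|z|\le\delta$ for $\xi\le0$ satisfies $|z(\xi)|\le K\delta e^{-\gamma\xi}$ for $\xi\ge0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For the first part, apply Lemma~\ref{lem:escape} with $A(r)=-n(0,r)$, using Eq.~\eqref{eq:est}, and then Lemma~\ref{lem:reduce}. On the resulting path $\lambda_2$ is nonconstant, and hence so is $\hat W_2$. As $t\to-\infty$, $w(\cdot,t)$ converges uniformly to its equilibrium value. By the formulas of Lemma~\ref{lem:bids}, so do the forecasts.

For the second part, choose $\gamma\in(0,1)$ such that $\psi$ has no zero with $\re s\ge-\gamma$. The part $r>\xi$ of the integral in Eq.~\eqref{eq:renewal} is at most $K\delta e^{-2\xi}$ in absolute value. Suppose that $|z|\le\delta_1$ on $[0,\xi_1]$, and let $M$ be the maximum of $e^{\gamma\xi}|z(\xi)|$ there. The Paley--Wiener lemma for $-e^{\gamma r}n(0,r)$ and Eq.~\eqref{eq:est} give $M\le K\delta+K\delta_1M$. Fix a small $\delta_1\le1/(2K)$. Then $M\le2K\delta$, which is less than $\delta_1$ for small $\delta$. By continuity, the bound holds for every $\xi_1$.
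\end{IEEEproof}

Our main result says that, in a busy system, no type profile in our class avoids the first case. To locate the zeros we borrow an idea of Yang and Lee \cite{YL}: a corner in the limit of a normalized logarithm forces zeros to approach the real axis.

\begin{theorem}\label{thm:main}
Let $3/2\le\lambda<2$, and let $F$ have a positive $C^1$ density on $[a,b]$.
\begin{enumerate}
\item The two-threshold equilibrium is unstable for all sufficiently large $c$.
\item If $a>0$, there are arbitrarily large prices $c$ at which a nonconstant periodic learning path exists.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\eta=1-\lambda+m^*$ be the idle fraction of the HBF server, and let $L=\log(1/\eta)$. As $c\to\infty$ we have $\eta\to0$ and $\beta_1^*\to\bar\beta\in(a,b)$, where $\lambda F(\bar\beta)=\sqrt{(2-\lambda)/(\lambda-1)}$. In Eq.~\eqref{eq:kappa}, $1-u=\eta+\lambda F(y)$. Hence, up to factors bounded above and below,
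\begin{equation}\label{eq:size}
\kappa(y)\asymp\big(\eta+(y-a)^+\big)^{-3},\qquad 0\le y\le\beta_1^*.
\end{equation}

\emph{Part 1.} Put $R=1$ if $a=0$, and $R=L$ if $a>0$. For $\re s>0$ define
\[
\phi_\eta(s)=\frac1L\log\frac{\chi(0)}{|\chi(Rs)|}\ \ge0.
\]
We compute its limit for real $s$. If $a=0$, Eq.~\eqref{eq:size} gives $L^{-1}\log\chi(s)\to(2-s)^+$ for $s\ge0$. So $\phi_\eta(s)\to\min(s,2)$.

If $a>0$, then for $s\ge0$ and any fixed $a'\in(a,\bar\beta)$, Eq.~\eqref{eq:size} gives
\[
\frac{1+\eta^{-3}(a/\beta_1^*)^{Ls}}{K(1+Ls)}\le\chi(Ls)\le K\big(1+\eta^{-3}(a'/\beta_1^*)^{Ls}\big).
\]
Let $\eta\to0$ and then $a'\downarrow a$. We obtain $\phi_\eta(s)\to\min(s\log(\bar\beta/a),3)$.

In both cases the limit has a corner at a positive point. Take a disc centered there and contained in $\re s>0$. Suppose that $\chi(Rs)$ has no zero in the disc along some sequence $\eta\to0$. Then the $\phi_\eta$ are nonnegative harmonic functions on the disc, bounded at its center. By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function. Such a function has no corner on the real axis, a contradiction. So $\chi$ has a zero with positive real part for all small $\eta$, and Theorem~\ref{thm:criterion} applies.

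\emph{Part 2.} On $(a,\beta_1^*)$ we have $|\kappa'|=fJ$, where
\[
J=2\lambda(\eta+\lambda F)^{-3}+6\lambda(1-\eta)(\eta+\lambda F)^{-4}.
\]
Let $\tau=\log(\beta_1^*/a)$. Integration by parts in Eq.~\eqref{eq:psi} gives
\[
(2+i\omega)\kappa(\beta_1^*)\big(\psi(i\omega)-1\big)
=O(1)-af(a)J(a)e^{-(1+i\omega)\tau}-\int_a^{\beta_1^*}y\Big(\frac y{\beta_1^*}\Big)^{1+i\omega}(f'J+fJ')\,dy.
\]
The term with $f'J$ is $O(\eta^{-3})$. The function $fJ'$ has maximum modulus and total variation $O(\eta^{-5})$. A second integration by parts therefore bounds its term by $O(\eta^{-5}/\omega)$. As $J(a)\sim6\lambda\eta^{-4}$, there is a constant $A_0>0$ such that
\begin{equation}\label{eq:high}
\psi(i\omega)=1+\frac{iA_0e^{-i\omega\tau}+o(1)}{\eta^4\omega}\qquad(\eta\to0),
\end{equation}
uniformly for $\omega\ge\eta^{-2}$.

Put $\varrho=\eta^4\omega/A_0$ and $\varphi=\omega\tau$. The function $\tau(\eta)$ is positive and $C^1$ up to $\eta=0$. So $\varphi/\varrho=A_0\tau\eta^{-4}$ is strictly monotone for small $\eta$ and tends to infinity. Thus $(\eta,\omega)$ is a continuous function of $(\varrho,\varphi)$ on the rectangle
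\[
D_k:\quad|\varrho-1|\le1/4,\quad|\varphi-\varphi_k|\le1,\qquad\varphi_k=2\pi k-\pi/2,
\]
for every large integer $k$. Moreover $\eta\to0$ uniformly on $D_k$ as $k\to\infty$. By Eq.~\eqref{eq:high}, on $D_k$ we have
\[
\psi(i\omega)=1-e^{-i(\varphi-\varphi_k)}/\varrho+o(1),\qquad\sup_{j\ge2}|\psi(ij\omega)-1|\le2/3+o(1).
\]
The function $1-e^{-i(\varphi-\varphi_k)}/\varrho$ has exactly one zero in $D_k$, at the center, and this zero is nondegenerate. So Lemma~\ref{lem:cycle} applies for all large $k$. The corresponding prices tend to infinity.
\end{IEEEproof}

\begin{remark}
High prices are the ones that the owner of the FIFO server prefers in this model. At least a flow $\lambda-1$ must use that server, so its equilibrium revenue grows without bound with $c$.
\end{remark}

We next ask how light the traffic must be to exclude such zeros for all type profiles. By Eq.~\eqref{eq:kappa}, the ratio
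\[
q(m)=\kappa(0,m)/\kappa(\beta_1(m),m)
\]
depends on $\lambda$ and $m$ but not on $F$. Let $x_*$ be the root in $(0,1)$ of $1+x=(1-x)^3(3+6x+x^2)$. It is unique because the right side decreases. Put $\lambda_*=x_*+x_*/(1+x_*)\approx0.632$.

\begin{theorem}\label{thm:ratio}
Fix $\lambda\in(0,2)$ and $m^*\in\mathcal M$.
\begin{enumerate}
\item If $q(m^*)\le2$, then Eq.~\eqref{eq:renewal} is stable for every type profile.
\item If $q(m^*)>2$, there is a type profile for which the equilibrium with FIFO flow $m^*$ is unstable. There is also one for which a nonconstant periodic learning path exists at the price $c(m^*)$.
\end{enumerate}
The first case holds for all $m^*$ close to $m_+$, that is, at low prices. It holds for all $m^*\in\mathcal M$ if and only if $\lambda\le\lambda_*$.
\end{theorem}

\begin{IEEEproof}
The measure $|\kappa'(y)|\,dy/\kappa(\beta_1^*)$ in Eq.~\eqref{eq:psi} has mass $q-1$. If $q\le2$, then $|\psi(s)-1|<1$ for $\re s\ge0$, and Theorem~\ref{thm:criterion} gives the first part.

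Let $q>2$ and fix $0<\tau<\log(q-1)$. Take profiles with $a=1$ and $\beta_1^*=e^\tau$ whose mass below $\beta_1^*$ concentrates at $1$. The above measure then also concentrates at $1$. So $\psi(s)$ converges locally uniformly to $1+(q-1)e^{-\tau(1+s)}$. This limit vanishes at $s=-1+(\log(q-1)+i\pi)/\tau$, which has positive real part. By Hurwitz's theorem, for one of these profiles $\psi$ has a zero with positive real part. Its equilibrium is unstable.

For this profile, let $\sigma+i\nu$ be the zero with the largest real part and, among those, the largest imaginary part. Then $\sigma,\nu>0$. Raise every type to the power $\theta$, keeping $m^*$ fixed. By Eq.~\eqref{eq:psi}, the new characteristic function is $\psi(\theta(1+s)-1)$. Its value at $ij\omega$ is $\psi(\theta-1+ij\theta\omega)$. Let $D$ be a small rectangle around $(\theta,\omega)=(1+\sigma,\nu/(1+\sigma))$. Condition 1 of Lemma~\ref{lem:cycle} holds by the choice of $\nu$ and because $\psi\to1$ at infinity. Condition 2 holds because $(\theta,\omega)\mapsto\theta-1+i\theta\omega$ is a local diffeomorphism and $\sigma+i\nu$ is an isolated zero of a holomorphic function. This proves the second part.

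With $\lambda_1=\lambda-m$ and $d=d(m)$, the inequality $q(m)\le2$ reads
\[
\frac{1+\lambda_1}{(1-\lambda_1)^3}\le(1+d)^2+\frac{2d}{\lambda_1}+\frac{4d^{3/2}}{\lambda_1^{1/2}}.
\]
The left side decreases with $m$, and the right side increases. The inequality holds near $m_+$, where $q\to1$. If $\lambda\ge3/2$, it fails near $m_-$, where $\lambda_1\to1$. If $\lambda<3/2$, then at $m_-$ we have $d=\lambda_1$ and $\lambda=\lambda_1+\lambda_1/(1+\lambda_1)$. There it reduces to $\lambda_1\le x_*$, that is, to $\lambda\le\lambda_*$.
\end{IEEEproof}

In the equilibrium of \cite{BM}, and on our paths, the whole middle class is indifferent between the FIFO server and the bid $c$. One may suspect that the instability comes from the way this tie is broken. To rule this out, we perturb the costs in the manner of Harsanyi \cite{Harsanyi}. In the \emph{$\epsilon$-system}, each customer has an additional private benefit from the FIFO server. It is uniform on $[-\epsilon,\epsilon]$ and independent of everything else. A type whose forecast saving at the FIFO server is $\bar g$ then goes there with probability
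\[
p_\epsilon(\bar g)=\min\{1,(\bar g+\epsilon)^+/(2\epsilon)\}.
\]
On each day, almost every customer now has a unique best option.

\begin{theorem}\label{thm:taste}
Suppose that $\chi$ has a zero with $\re s>0$. For all small $\epsilon>0$, the $\epsilon$-system with price $c=c(m^*)$ has an unstable equilibrium, whose FIFO flow tends to $m^*$ as $\epsilon\to0$.
\end{theorem}

\begin{IEEEproof}
\emph{The equilibrium.} Put $f=0$ outside $[a,b]$. For $m$ near $m^*$, solve
\[
g'=W(u,m)-d(m),\qquad u'=-\lambda f\,(1-p_\epsilon(g)),\qquad g(0)=-c,\quad u(0)=\lambda-m.
\]
The function $g$ is concave. By Lemma~\ref{lem:bids}, a solution with $u(b)=0$ is an equilibrium. Until $g$ reaches $-\epsilon$, we have $u=\Lambda-m$ and $g(\beta)=-c+\int_0^\beta\Delta(y,m)\,dy$. The maximum of the last expression is $c(m)-c$.

For fixed $m>m^*$ and small $\epsilon$, $g$ never reaches $-\epsilon$, so $u(b)=-m<0$. For fixed $m<m^*$, it reaches $-\epsilon$ with a slope bounded below independently of $\epsilon$. It then reaches $\epsilon$ within a distance $O(\epsilon)$, after which $u$ stays at a constant above $h(m)$. So $u(b)>0$. By continuity there are $m_\epsilon\to m^*$ with $u(b)=0$. Call the solution $(g_\epsilon,u_\epsilon)$.

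Let $(\alpha_1,\alpha_2)$ be the interval where $g_\epsilon>-\epsilon$. It carries the FIFO flow $m_\epsilon$, so its length is bounded below. By concavity $g_\epsilon'(\alpha_1)>0$, so $\alpha_1<\beta_1(m_\epsilon)$, and
\[
\int_{\alpha_1}^{\beta_1(m_\epsilon)}\Delta(y,m_\epsilon)\,dy=c(m_\epsilon)-c+\epsilon\to0.
\]
Hence $\alpha_1\to\beta_1^*$, $g_\epsilon'(\alpha_1)\to0$ and $\max g_\epsilon\to0$. Since $u_\epsilon(b)=0<h(m^*)$, the slope $g_\epsilon'$ is below a negative constant on a fixed interval ending at $b$. So $\alpha_2<b$, and $g_\epsilon'(\alpha_2)<0$ by concavity. Finally, $\max g_\epsilon<\epsilon$. Otherwise the solution would pass through a rest point of the differential equations at its maximum, and would be constant. It follows that $g_\epsilon''<0$ on $(a,b)$.

\emph{The dynamics.} Fix $\epsilon$. For $g\in C[0,b]$ near $g_\epsilon$, let $\Gamma(g)\in C[0,b]$ be the function $w-d(\lambda_2)$ produced by the routing $p_\epsilon(g)$. Then Eq.~\eqref{eq:g} becomes a closed equation for $z(t)=g(\cdot,t)-g_\epsilon$. The derivative of $\Gamma$ at $g_\epsilon$ sends $\gamma$ to $kv+\ell v(0)$, where
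\[
v(y)=-\int_y^bV\gamma,\qquad V=\frac{\lambda f}{2\epsilon}\mathbf 1_{(\alpha_1,\alpha_2)},\qquad
k=\frac{2(\lambda-m_\epsilon)}{(1-u_\epsilon)^3},\qquad\ell=\frac1{(1-u_\epsilon)^2}+\frac1{(1-m_\epsilon)^2}.
\]
The remainder has Lipschitz constant $O(\delta)$ on the ball of radius $\delta$. This is because $\max g_\epsilon<\epsilon$ and the set where $|g_\epsilon+\epsilon|\le\delta$ has length $O(\delta)$. The derivative maps $C[0,b]$ boundedly into the Lipschitz functions. So the operators
\[
(A(r)\gamma)(\beta)=\beta e^{-r}\,(kv+\ell v(0))(\beta e^{-r})
\]
are compact, norm continuous in $r$, and of norm $O(e^{-r})$. Thus Lemma~\ref{lem:escape} applies once we find $\gamma\ne0$ and $\re s>0$ with
\begin{equation}\label{eq:eigen}
\gamma(\beta)=\int_0^\beta(y/\beta)^s\,\big(k(y)v(y)+\ell(y)v(0)\big)\,dy.
\end{equation}

\emph{An unstable mode.} Let $s$ range over a small closed disc in $\re s>0$ around a zero of $\chi$, with no zero on its boundary. We seek a solution with $v=1$ on $[0,\alpha_1]$. On $(\alpha_1,\alpha_2)$ we need
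\begin{equation}\label{eq:bvp}
\gamma=v'/V,\qquad\gamma'+s\gamma/\beta=kv+\ell,\qquad v(\alpha_1)=1,\quad v(\alpha_2)=0.
\end{equation}
The sesquilinear form of this Dirichlet problem is
\[
\mathfrak a(v,\phi)=\int_{\alpha_1}^{\alpha_2}\Big(\frac{v'\bar\phi'}{V}-\frac{sv'\bar\phi}{\beta V}+kv\bar\phi\Big)\,d\beta.
\]
Here $1/V\asymp\epsilon$, while $k$, $\ell$ and $\beta$ are bounded above and below independently of $\epsilon$. The middle term of $\mathfrak a(\phi,\phi)$ is at most $K\epsilon\|\phi'\|_2\|\phi\|_2$ in modulus. For small $\epsilon$, therefore, $\re\mathfrak a(\phi,\phi)\ge(\epsilon\|\phi'\|_2^2+\|\phi\|_2^2)/K$.

Subtract the affine function with the required boundary values and apply the Lax--Milgram theorem. We get a unique solution, holomorphic in $s$, with $\epsilon\|v'\|_2^2+\|v\|_2^2\le K$. Then $\|\gamma\|_2=O(\epsilon^{1/2})$, and $\|\gamma'\|_2=O(1)$ by Eq.~\eqref{eq:bvp}. So $\gamma(\alpha_1)=O(\epsilon^{1/4})$, uniformly in $s$. This solution extends to one of Eq.~\eqref{eq:eigen} exactly when
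\[
\int_0^{\alpha_1}(y/\alpha_1)^s\kappa(y,m_\epsilon)\,dy-\gamma(\alpha_1)=0,
\]
because $k+\ell=\kappa(\cdot,m_\epsilon)$ on $[0,\alpha_1]$. The left side is holomorphic and converges uniformly to $\chi(s)$. By Rouch\'e's theorem, it has a zero in the disc for all small $\epsilon$.

\emph{Optimality.} Fix such an $\epsilon$, and take a solution of size $\delta$ from Lemma~\ref{lem:escape}. Extend $g$ to $\beta>b$ by Eq.~\eqref{eq:g}. By Lemma~\ref{lem:bids}, we have a learning path provided that $p_\epsilon(\bar g)=p_\epsilon(g)$.

The function $w_y=-W_u\lambda f(1-p_\epsilon(g))$ is uniformly within $O(\delta)$ of its equilibrium value. Differentiating Eq.~\eqref{eq:g} shows that the same holds for $g_\beta$ on $[0,\infty)$. Consequently $w_{yy}$ is bounded on $(a,b)$. It is within $O(\delta)$ of its equilibrium value, except at distance $O(\delta)$ from $\alpha_1$ and $\alpha_2$. The jump of $w_y$ at $a$ also changes by $O(\delta)$. A second differentiation gives $g_{\beta\beta}=g_\epsilon''+O(\delta)<0$ almost everywhere on a fixed neighborhood of $[\alpha_1,\alpha_2]$.

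Together with the bound on $g_\beta$, this shows that the tangents to $g$ at points of a smaller fixed neighborhood majorize $g$ on $[0,\infty)$. So $\bar g=g$ on that neighborhood, and $g\le\bar g<-\epsilon$ outside it, as required. The forecasts converge uniformly as $t\to-\infty$ because $w$ does. They are not constant, since they determine the routing and hence $g$.
\end{IEEEproof}

Instability does not require extreme parameters, as a case with a closed form shows.

\textbf{Example:} Let $\lambda=1.3$ and $m^*=0.5$, so that the HBF and FIFO servers have utilizations $0.8$ and $0.5$. Then $h\approx0.106$, $\kappa(0)=229$, $\kappa(\beta_1^*)\approx7.486$ and $q\approx30.6$. Take $a=1$ and $\beta_1^*=10$. Use Eq.~\eqref{eq:kappa} to choose $F$ on $[1,10]$ so that $\kappa$ is a constant times a power of $y$. The shape of $F$ above $10$ is irrelevant. With $\zeta=(1+s)\log10$, Eq.~\eqref{eq:psi} becomes
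\[
\psi(s)=\frac{\zeta-e^{-\zeta}q\log q}{\zeta-\log q}.
\]
Numerically, $\zeta\approx2.87+5.22i$ is a zero, which gives $s\approx0.25+2.26i$. Thus a small oscillation of the middle class has a period of about $2.8$ days and roughly doubles in each period.

\section{Discussion}

The two-threshold equilibrium need not describe a market whose customers learn from past delays. By Eq.~\eqref{eq:chi}, the instability found here depends on $F$ only through the customers who bid less than the posted price. They pass each disturbance upward with a lag. When the HBF server is nearly saturated, they also amplify it enough to unsettle the middle class.

Our statements of instability concern the full learning dynamics, but our statements of stability concern only Eq.~\eqref{eq:renewal}. We have not shown that every small error in the forecasts dies out when $q\le2$. Nor have we shown that the periodic paths attract other paths. Both questions remain open. It would also be of interest to know whether the operator of the HBF server can restore stability by publishing a different statistic of past waiting times, and whether doing so would raise its revenue.

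\begin{thebibliography}{99}
\bibitem{Kleinrock} L.~Kleinrock, ``Optimum bribing for queue position,'' \emph{Operations Research}, vol.~15, 1967.
\bibitem{Lui} F.~T. Lui, ``An equilibrium queuing model of bribery,'' \emph{Journal of Political Economy}, vol.~93, 1985.
\bibitem{GH} A.~Glazer and R.~Hassin, ``Stable priority purchasing in queues,'' \emph{Operations Research Letters}, vol.~4, 1986.
\bibitem{Brown} G.~W. Brown, ``Iterative solution of games by fictitious play,'' in \emph{Activity Analysis of Production and Allocation}, Wiley, 1951.
\bibitem{BAM} T.~Bodas, M.~Ali, and D.~Manjunath, ``A system with a choice of highest-bidder-first and FIFO services,'' in \emph{Proc. VALUETOOLS}, 2014.
\bibitem{BM} T.~Bodas and D.~Manjunath, ``On threshold routing in a service system with highest-bidder-first and FIFO services,'' arXiv:1611.05014, 2016.
\bibitem{GIT} J.~Gao, K.~Iyer, and H.~Topaloglu, ``When fixed price meets priority auctions: Competing firms with different pricing and service rules,'' \emph{Stochastic Systems}, vol.~9, pp.~47--80, 2019.
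\bibitem{RS} C.~M. Rump and S.~Stidham, ``Stability and chaos in input pricing for a service facility with adaptive customer response to congestion,'' \emph{Management Science}, vol.~44, 1998.
\bibitem{CWX} P.~Cao, Y.~Wang, and J.~Xie, ``Priority service pricing with heterogeneous customers: Impact of delay cost distribution,'' \emph{Production and Operations Management}, vol.~28, 2019.
\bibitem{Bichler} M.~Bichler, S.~B. Lunowa, M.~Oberlechner, F.~R. Pieroth, and B.~Wohlmuth, ``On the convergence of learning algorithms in Bayesian auction games,'' arXiv:2311.15398, 2023.
\bibitem{Heymann} B.~Heymann, ``On the role of tie-breaking rules in the convergence of fictitious play for symmetric first-price auctions,'' arXiv:2609.18848, 2026.
\bibitem{FO} D.~Friedman and D.~N. Ostrov, ``Conspicuous consumption dynamics,'' \emph{Games and Economic Behavior}, vol.~64, 2008.
\bibitem{Pruss} J.~Pr\"uss, \emph{Evolutionary Integral Equations and Applications}, Birkh\"auser, 1993.
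\bibitem{Hopf} E.~Hopf, ``Generalized solutions of non-linear equations of first order,'' \emph{Journal of Mathematics and Mechanics}, vol.~14, 1965.
\bibitem{YL} C.~N. Yang and T.~D. Lee, ``Statistical theory of equations of state and phase transitions. I. Theory of condensation,'' \emph{Physical Review}, vol.~87, 1952.
\bibitem{Harsanyi} J.~C. Harsanyi, ``Games with randomly disturbed payoffs: A new rationale for mixed-strategy equilibrium points,'' \emph{International Journal of Game Theory}, vol.~2, 1973.
\end{thebibliography}

\end{document}
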